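\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MR}{\operatorname{MR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zn}{z^{\mathrm{noise}}}
\newcommand{\yn}{y^{\mathrm{noise}}}
\allowdisplaybreaks

\title{Learning on the Fly with Non-Quadratic Costs:\\
When Does an Unknown Drift Have a Universal Price?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We control a known linear time-invariant system, driven by white noise and an
unknown constant drift, over a finite horizon. The running cost is a sum of
$p$-th powers of norms of outputs, with $1<p<\infty$, and it penalizes every
control. We ask when the multiplicative regret, relative to a controller that
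knows the drift, has a bound that is independent of the system, of all
dimensions, and of the horizon. With exact observations, such a bound exists if
the norm has unconditional martingale differences (UMD). For norms that are
monotone in the magnitudes of the coordinates, the UMD property is also
necessary. In particular, the bound exists for $\ell^r$ norms exactly when
$1<r<\infty$. For an arbitrary norm and a $d$-dimensional drift, the regret is at
most $C_pd^p$, and the maximum norm attains this order. The UMD bound extends to
noisy sensors after an initial observation period, at the price of a factor
determined by the statistical efficiency of the sensor.
\end{abstract}

\section{Introduction}
A damaged vehicle may be pushed by forces that its controller does not know and
has no time to identify in advance. A designer would like to know how much
performance this ignorance can cost. The answer is most useful if it survives the
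passage to a realistic model. Such a model has many states, unstable modes, and
widely separated time scales. Its cost also need not be quadratic: when safety
matters, one may want to penalize a high power of the deviation, or the largest
of many deviations.

\citet{toy} solved the finite-horizon problem for a scalar integrator with an
unknown drift. They found numerically that the best strategy pays at most $17\%$
more than a controller that knows the drift. \citet{source} added several
dimensions and sensor noise, and asked how widely Bayesian strategies can provide
optimal or near-optimal control when no prior is given. \citet{bounded,almost}
treated a scalar system with an unknown growth rate. For general linear systems,
\citet{goel} and \citet{sabag} computed the best competitive ratio against a
controller that foresees the whole disturbance; this ratio depends on the system.
\citet{fb} minimized additive regret over affine policies under drifting
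disturbance laws. All of these results concern quadratic costs.

The present paper considers every linear time-invariant system with an unknown
constant drift, and running costs built from the $p$-th power of a norm,
$1<p<\infty$. In general there is then no Riccati equation, even when the drift is
known. We show that the price of learning is governed by the geometry of the norm.
With exact observations, the results are as follows.
\begin{itemize}
\item If the norm is UMD, a single constant bounds the optimal multiplicative
regret for all systems, dimensions, and horizons (Theorem~\ref{thm:upper}).
\item Among monotone norms, only the UMD norms admit such a constant
(Theorem~\ref{thm:iff}).
\item Over all norms, the worst regret for a $d$-dimensional drift has order
exactly $d^p$ (Theorem~\ref{thm:all}).
\end{itemize}
Theorem~\ref{thm:upper} also covers noisy sensors of positive efficiency.

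Martingales enter for a simple reason. A controller that knows the drift answers
all of it at time zero. A learning controller discovers the drift in increments,
which are martingale differences, and it answers each increment with a different
delay. Cancellations between the answers can then be lost, and the UMD property
limits that loss. The harmonic analysis that we use is classical and is credited
where it appears. Our contribution is its connection, in both directions, with
regret.

Section~\ref{sec:form} sets up the problem and reduces agnostic bounds to Bayesian
ones. Section~\ref{sec:bayes} constructs a strategy for a given prior.
Section~\ref{sec:agn} contains the main results, and Section~\ref{sec:concl}
discusses their limits. The proofs are collected in the appendices.

\section{Problem Formulation}\label{sec:form}
The state $q$ and control $u$ have arbitrary finite dimensions and obey
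\begin{equation}\label{eq:sys}
dq=(Aq+Bu)\,dt+G\,dZ,\qquad Z(t)=at+W(t),\qquad 0\le t\le T.
\end{equation}
The matrices are constant and known, $W$ is a standard Brownian motion in $\R^d$,
and $a\in\R^d$ is unknown. The initial state is a centered Gaussian vector,
possibly zero. The sensor is either \emph{exact}, meaning $y=Z$, or \emph{noisy},
meaning
\[
dy=Hq\,dt+dV,\qquad y(0)=0,
\]
where $V$ is a Brownian motion with covariance $t\Sigma_V$, $\Sigma_V\succ0$. We
take $q(0),W,V$ independent and call them the \emph{noise}. When $q(0)=0$ and $G$
is injective, an exact sensor amounts to observing the state.

The controller can subtract the effect of its own past actions from $y$. We write
$y^0$ for the resulting uncontrolled observation, and $\mathcal Y_t$ for its
filtration. Given $T_0\in[0,T)$, a \emph{strategy} is a $\mathcal Y_t$-progressive
process $u$ that vanishes before $T_0$.

Fix $1<p<\infty$ and a nonzero real Banach space $X$. An \emph{$X$-cost} is
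\begin{equation}\label{eq:cost}
J(u;a)=\E_a\int_{T_0}^T\sum_i\|z_i(t)\|_X^p\,dt,\qquad z_i=C_iq+D_iu .
\end{equation}
Here the sum is finite, $C_i$ and $D_i$ are linear maps into $X$, and
$u\mapsto(D_iu)_i$ is injective. The usual quadratic cost is the case $X=\R$,
$p=2$. The cost is convex, so randomized strategies offer no advantage. For any
random or deterministic output $z=(z_i)$ we write
\[
\|z\|=\Big(\E\int_{T_0}^T\sum_i\|z_i(t)\|_X^p\,dt\Big)^{1/p}.
\]

\subsection{Regret and Sensor Efficiency}
Let $J_o(a)=\inf_uJ(u;a)$ be the cost of an \emph{oracle}, which has the same
sensor but knows $a$. The optimal worst-case multiplicative regret is
\[
\MR^*=\inf\{M:\text{ some strategy $u$ has } J(u;a)\le MJ_o(a)
\text{ for all }a\in\R^d\}.
\]
Its worst value over all systems is measured by
\[
\Lambda_{p,d}(X)=\sup\,(\MR^*)^{1/p}.
\]
This supremum runs over all systems \eqref{eq:sys} with $a\in\R^d$, all $X$-costs,
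and all $T$, with an exact sensor, $q(0)=0$, and $T_0=0$.

A sensor has \emph{efficiency} $\eta\in(0,1]$ if, for every positive
$t\in[T_0,T]$, the best linear unbiased estimate $\tilde a(t)$ of $a$ from
$\mathcal Y_t$ exists and satisfies
\[
\operatorname{Cov}\tilde a(t)\preceq(\eta t)^{-1}I .
\]
An exact sensor has efficiency $1$, with $\tilde a(t)=Z(t)/t$.

\subsection{Bayesian Bounds Give Agnostic Bounds}
\citet[Theorem 1]{source} show that each prior gives a lower bound on regret. We
need the converse, which is a minimax argument in the tradition of \citet{wald}.

\begin{lemma}\label{lem:minimax}
The infimum $J_o(a)$ is attained for each $a$. If
\[
\inf_u\int J(u;a)\,d\mu(a)\le M\int J_o(a)\,d\mu(a)
\]
for every finitely supported prior $\mu$, then one strategy satisfies
$J(u;a)\le MJ_o(a)$ for all $a\in\R^d$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:minimax}. \end{proof}

\subsection{The Geometry of the Cost}
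The space $X$ is \emph{UMD} if there is a finite $\beta$ such that
\begin{equation}\label{eq:umd}
\Big\|\sum_j\pm\, d_j\Big\|_{L^p(X)}\le\beta\Big\|\sum_jd_j\Big\|_{L^p(X)}
\end{equation}
for every finite $X$-valued martingale difference sequence and every choice of
signs. The least such constant is $\beta_p(X)$. Examples are Hilbert spaces, the
spaces $\ell^r$ and $\ell^r(\ell^s)$, and the Schatten classes $S^r$, for
$1<r,s<\infty$; see \citet[Chapters 4 and 5]{hnvw1}.

Throughout, $\eps_j$ are independent uniform signs, independent of everything
else, and norms include the average over them. We use two standard facts about a
UMD space, with $\beta=\beta_p(X)$.
\begin{enumerate}
\item[(S)] \emph{Stein's inequality} (\citealp{b86};
\citealp[Theorem 4.2.23]{hnvw1}). If $E_j$ are the conditional expectations of a
monotone sequence of $\sigma$-finite $\sigma$-algebras, then for all
$F_j\in L^p(X)$,
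\[
\Big\|\sum_j\eps_jE_jF_j\Big\|_{L^p(X)}\le
\beta\Big\|\sum_j\eps_jF_j\Big\|_{L^p(X)}.
\]
\item[(K)] \emph{Gaussian $K$-convexity} (\citealp[Section 4.3]{hnvw1};
\citealp[Section 7.4]{hnvw2}). On a Gaussian probability space, the orthogonal
projection $\Pi$ onto the centered linear functionals (the first chaos) is
bounded on $L^p(X)$. Its norm is at most a constant $c_K$ that depends only on
$p$ and $\beta$.
\end{enumerate}

\section{A Strategy for a Given Prior}\label{sec:bayes}
Let $X$ be UMD. Draw $a$ from a finitely supported prior $\mu$, independently of
the noise, and put $\Theta^p=\int J_o\,d\mu$. We cannot compute the oracle's
strategy, but we can extract two useful objects from it.

For a signal $w\in L^2([0,T];\R^d)$ and a control $v$, let $z[w,v]$ be the output
of the noise-free system $\dot q=Aq+Bv+Gw$, $q(0)=0$. This map is linear, and on
$[0,T]$ it commutes with convolution by kernels supported in $[0,\infty)$. We
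identify a vector in $\R^d$ with the constant signal, and extend functions by zero
outside $[0,T]$.

\paragraph{A response to the drift.}
Let $u_a$ be the mean of the oracle's control when the drift is $a$, and put
$f_a=z[a,u_a]$. This is the mean of the oracle's output. By Jensen's inequality,
with $a$ drawn from $\mu$,
\begin{equation}\label{eq:f}
\|f_a\|\le\Theta .
\end{equation}
The dependence of $f_a$ on $a$ need not be linear.

\paragraph{A linear response to the noise.}
Choose $a_*$ with $J_o(a_*)\le\Theta^p$, and let $u_*$ and $z_*$ be the oracle's
control and output for this drift. Let $\yn$ be the part of $y^0$ that is due to
the noise. Since $u_*(t)$ is a function of $\yn$ up to time $t$, its projection
onto the first chaos of the noise has the form
\[
\Pi u_*(t)=\int_0^tk(t,s)\,d\yn(s),\qquad k(t,\cdot)\in L^2 .
\]
Define the linear strategy $u^{\rm lin}(t)=\int_0^tk(t,s)\,dy^0(s)$. Let $\kappa w$
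be the control that it produces in the noise-free system with disturbance $w$, and
let $Lw=z[w,\kappa w]$. Both $\kappa$ and $L$ are causal linear operators. The
output of $u^{\rm lin}$ is $\zn+La$, where $\zn=\Pi z_*$. Applying (K) at each
time gives
\begin{equation}\label{eq:zn}
\|\zn\|\le c_K\Theta .
\end{equation}

\paragraph{Combining the responses.}
Put $t_0=T_0$ if $T_0>0$; otherwise let $t_0>0$ be small. Put $t_j=2^jt_0$, and
define $n$ by $t_n<T\le t_{n+1}$. Let $E_0$ be conditional expectation given
$\mathcal Y_{T_0}$, let $E_j$ be conditional expectation given $\mathcal Y_{t_j}$
for $1\le j\le n$, and let $E_{n+1}$ be the identity. Write
$\Delta_j=E_j-E_{j-1}$. What is learned at time $t_j$ will be phased in with the
probability density
\[
\varphi_j(s)=t_j^{-2}\,(t_j-|s-2t_j|)_+,
\]
which is supported on $[t_j,3t_j]$. Set $\Phi_j=\varphi_j*\one_{[T_0,\infty)}$ and
\[
v_a=u_a-\kappa(a\one_{[0,T_0]}),\qquad
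g_a=f_a-L(a\one_{[0,T_0]})=z[a\one_{[T_0,T]},v_a].
\]
Both $v_a$ and $g_a$ vanish before $T_0$. When $T_0=0$ they are just $u_a$ and
$f_a$. Our strategy is
\begin{equation}\label{eq:strategy}
u=u^{\rm lin}-\kappa\bar a+E_0u_a+\sum_{j=1}^{n+1}\varphi_j*\Delta_jv_a,
\qquad
\bar a=E_0a+\sum_{j=1}^{n+1}\Phi_j\,\Delta_ja .
\end{equation}
The $j$-th term in either sum vanishes before $t_j$, and $u$ vanishes before
$T_0$. Hence $u$ uses only information that is already available. By linearity and
time invariance, its output is
\begin{equation}\label{eq:output}
z=\zn+L(a-\bar a)+E_0f_a+\sum_{j=1}^{n+1}\varphi_j*\Delta_jg_a .
\end{equation}

\begin{theorem}\label{thm:bayes}
If $X$ is UMD and the sensor has efficiency $\eta$, then
\[
\|z\|\le C\eta^{-1/2}\Theta+e,
\]
where $C$ depends only on $p$ and $\beta_p(X)$. The error $e$ is zero if $T_0>0$,
and tends to zero with $t_0$ if $T_0=0$.
\end{theorem}
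\begin{proof} See Appendix~\ref{app:bayes}. \end{proof}

\section{Agnostic Control: The Price of an Unknown Drift}\label{sec:agn}
\subsection{A Universal Bound for UMD Costs}
\begin{theorem}\label{thm:upper}
Let $1<p<\infty$ and let $X$ be UMD. There is a constant $C$, depending only on
$p$ and $\beta_p(X)$, with the following property. For every system
\eqref{eq:sys}, every $X$-cost, all $0\le T_0<T$, and every sensor of efficiency
$\eta$, one strategy satisfies
\[
J(u;a)\le C\eta^{-p/2}J_o(a)\qquad\text{for all }a\in\R^d .
\]
In particular, $\sup_d\Lambda_{p,d}(X)<\infty$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:bayes} verifies the hypothesis of Lemma~\ref{lem:minimax}.
\end{proof}

No stability, controllability, or bound on the drift is assumed, and the oracle
may use any nonlinear strategy.

As an example, consider the model of \citet{source}, in which $A=0$ and $B=G=H=I$.
Suppose $\Sigma_V\preceq\sigma^2I$ and $T_0>0$. The estimate
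\[
\frac4{t^2}\big(y^0(t)-2y^0(t/2)\big)
=a+\frac4{t^2}\Big(\int_0^t\min(s,t-s)\,dW(s)+V(t)-2V(t/2)\Big)
\]
is unbiased, with covariance at most $(\frac4{3t}+\frac{16\sigma^2}{t^3})I$. We may
therefore take $\eta^{-1}=\frac43+16\sigma^2/T_0^2$. For every UMD cost this gives
$\MR^*\le C(1+\sigma/T_0)^p$, uniformly in $d$, $T$, the initial covariance, and
the maps $C_i,D_i$.

\subsection{Necessity of the Geometric Condition}
On the cube $\{-1,1\}^d$ with uniform measure, let $P_j$ be conditional
expectation given the first $j$ coordinates. Let $S_{p,d}(X)$ be the least
constant such that
\begin{equation}\label{eq:stein}
\Big\|\sum_{j=1}^d\eps_jP_jF_j\Big\|_{L^p(X)}\le
S_{p,d}(X)\Big\|\sum_{j=1}^d\eps_jF_j\Big\|_{L^p(X)}
\end{equation}
for all $F_1,\dots,F_d:\{-1,1\}^d\to X$. The next result says that the use of
Stein's inequality above could not have been avoided.

\begin{theorem}\label{thm:lower}
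For every $X$, every $1<p<\infty$, and every $d$, we have
$\Lambda_{p,d}(X)\ge S_{p,d}(X)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The proof builds a system in which the oracle pays at most the norm on the right
of \eqref{eq:stein}, while every agnostic strategy pays at least the norm on the
left, up to vanishing errors.

We say that $X$ has a \emph{monotone norm} if it has a $1$-unconditional basis.
Thus its elements are sequences, and decreasing the magnitudes of the coordinates
cannot increase the norm.

\begin{theorem}\label{thm:iff}
Let $1<p<\infty$ and let $X$ have a monotone norm. Then
\[
\sup_d\Lambda_{p,d}(X)<\infty\quad\Longleftrightarrow\quad X\text{ is UMD}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:iff}. \end{proof}

\subsection{Arbitrary Norms}
Without the UMD property, the regret can still be bounded in terms of the number
of unknown parameters.

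\begin{theorem}\label{thm:all}
For $1<p<\infty$ there are positive constants $c_p,C_p$ such that
$\Lambda_{p,d}(X)\le C_pd$ for every $X$ and $d$. Moreover,
\[
\Lambda_{p,d}(\ell^\infty)\ge\frac{d+1}2,\qquad
\Lambda_{p,d}(\ell^1)\ge c_p\sqrt d .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:all}. \end{proof}

\section{Conclusions}\label{sec:concl}
The modest price of an unknown drift that was observed for integrators reflects a
general fact. For a UMD running cost and an exact sensor, the multiplicative
regret is bounded uniformly over all linear time-invariant systems and all
horizons. Among monotone norms this condition is exact. It fails for the maximum
norm, where the worst regret has order $d^p$.

Several questions remain. For norms that are not monotone, we have shown only that
a universal bound implies Stein's inequality. For $\ell^1$, the growth of
$\Lambda_{p,d}$ lies between $\sqrt d$ and $d$. Our results do not cover $p=1$,
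terminal costs, or a noisy sensor with $T_0=0$. The systems in our lower bound are
large and unstable, so restricted classes may behave better. Finally, the agnostic
strategy comes from a compactness argument, and an efficient way to compute it
would be valuable.

\appendix
\section{Proof of Lemma~\ref{lem:minimax}}\label{app:minimax}
By the Cameron--Martin theorem, the laws $\mathbb P_a$ of $(q(0),Z,V)$ are mutually
absolutely continuous. Let $\mathcal U$ be the reflexive space of strategies in
$L^p(\mathbb P_0\times dt)$.

Each $J(\cdot;a)$ is convex on $\mathcal U$. It is also lower semicontinuous: a
convergent sequence has a subsequence whose paths converge in $L^p(dt)$ almost
surely under $\mathbb P_0$, hence under $\mathbb P_a$, and Fatou's lemma applies.

The control contributes $Du+(Ce^{A\,\cdot}B)*u$ to the output, where $C=(C_i)$ and
$D=(D_i)$. Since $D$ is injective, this Volterra operator has a bounded left
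inverse on $L^p(dt)$. The sublevel sets of $J(\cdot;0)$ are therefore bounded, and
so weakly compact. Thus $J_o(0)$ is attained. The same argument under
$\mathbb P_a$ applies to $J_o(a)$.

Fix $\delta>0$ and a finite set $F\subset\R^d$ containing $0$. Let $\mathcal C$
consist of all $x\in\R^F$ for which some strategy satisfies
$J(u;a)-MJ_o(a)\le x_a$ for all $a\in F$. This set is nonempty, convex, and closed
under increasing coordinates. Suppose $(\delta,\dots,\delta)\notin\mathcal C$.
Separation gives a probability vector $\mu$ with $\mu\cdot x\ge\delta$ on
$\mathcal C$. Since $\mathcal C$ is bounded below, mixing in a little of the
uniform distribution gives a vector $\mu'$ of full support with
$\mu'\cdot x\ge\delta/2$ on $\mathcal C$. This contradicts the hypothesis for
$\mu'$.

Hence the weakly compact sets
\[
\{u\in\mathcal U:\ J(u;0)\le MJ_o(0)+\delta,\ \ J(u;a)\le MJ_o(a)+\delta\},
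\qquad a\in\R^d,\ \delta>0,
\]
have the finite intersection property. Any point of their intersection is the
required strategy. \qed

\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}
Write $\beta=\beta_p(X)$. By Fubini's theorem, \eqref{eq:umd} and (S) hold for the
norm $\|\cdot\|$. The first and third terms of \eqref{eq:output} are bounded by
\eqref{eq:zn} and \eqref{eq:f}. We estimate the other two.

\paragraph{Step 1: Gaussian comparison.}
Let $\zeta$ be a centered Gaussian element of $L^2([0,T];\R^d)$. We claim that
\begin{equation}\label{eq:compare}
\operatorname{Var}\langle h,\zeta\rangle\le c^2\|h\|_{L^2}^2\ \text{ for all }h
\quad\Longrightarrow\quad\|L\zeta\|\le c\,\|\zn\|.
\end{equation}
Indeed, $(Lw)(t)=\int_0^t\ell(t,s)w(s)\,ds$ for a kernel $\ell$. By linearity,
$\zn(t)$ is the sum of $\int_0^t\ell(t,s)\,dW(s)$ and an independent centered
Gaussian vector. All these vectors lie in one finite-dimensional space, and the
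covariance of $(L\zeta)(t)$ is at most that of $c\,\zn(t)$. So $c\,\zn(t)$ has the
law of $(L\zeta)(t)$ plus an independent centered vector. Jensen's inequality
gives \eqref{eq:compare}. Taking $\zeta$ of rank one shows also that $L$ is a
bounded operator on $L^2$.

\paragraph{Step 2: The estimation error.}
We have $a-\bar a=\sum_{j=1}^{n+1}(1-\Phi_j)\Delta_ja$. The function $1-\Phi_j$
takes values in $[0,1]$ and vanishes after $T_0+3t_j\le4t_j$.

If $T_0=0$, we set aside the term $j=1$ and call the norm of its image under $L$
the error $e$. Since $a$ is bounded and $L$ does not depend on $t_0$, we have
$e=O(\sqrt{t_0})$. The sums in this step run over the remaining indices.

Put $\xi_j=a-\tilde a(t_{j-1})$. Because $\tilde a(t_{j-1})$ is known at time
$t_{j-1}$, we have $\Delta_ja=\Delta_j\xi_j$. Let $F_j=L((1-\Phi_j)\xi_j)$. Apply
\eqref{eq:umd}, and then apply (S) to both $(E_j)$ and $(E_{j-1})$. This gives
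\begin{equation}\label{eq:err}
\Big\|\sum_j\Delta_jF_j\Big\|\le\beta\Big\|\sum_j\eps_j\Delta_jF_j\Big\|
\le2\beta^2\|L\zeta\|,\qquad \zeta=\sum_j\eps_j(1-\Phi_j)\xi_j .
\end{equation}

The $\xi_j$ are linear functions of the noise, so $\zeta$ is Gaussian for fixed
signs. A best linear unbiased estimate is uncorrelated with every linear unbiased
estimate of zero from the same data. Hence, for $i\le j$,
\[
\operatorname{Cov}(\xi_i,\xi_j)=\operatorname{Cov}\xi_j\preceq(\eta t_{j-1})^{-1}I .
\]
Given $h$, put $b_j=t_{j-1}^{-1/2}\int_0^{4t_j}|h|$. Then
\[
\operatorname{Var}\langle h,\zeta\rangle\le
\frac1\eta\sum_{i,j}2^{-|i-j|/2}b_ib_j\le\frac6\eta\sum_jb_j^2 .
\]
Since $\int_{4t_j}^{8t_j}s^{-2}ds=1/(16t_{j-1})$, Hardy's inequality gives
\[
\sum_jb_j^2\le16\int_0^\infty\Big(\frac1s\int_0^s|h|\Big)^2ds\le64\|h\|_{L^2}^2 .
\]
Combining this with \eqref{eq:compare} and \eqref{eq:err}, we obtain
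\begin{equation}\label{eq:second}
\|L(a-\bar a)\|\le40\beta^2\eta^{-1/2}\|\zn\|+e .
\end{equation}

\paragraph{Step 3: Delayed averages.}
We claim that for all $h_j\in L^p(\R;X)$,
\begin{equation}\label{eq:avg}
\Big\|\sum_j\eps_j\,\varphi_j*h_j\Big\|_{L^p(\R;X)}\le
16\beta\Big\|\sum_j\eps_jh_j\Big\|_{L^p(\R;X)} .
\end{equation}
We use the standard device of averaging over translated dyadic grids. Divide $\R$
into the blocks $x+4t_j[m,m+1)$, $m\in\mathbb Z$, and let $A_j^x$ average over
each block. Let $\chi_{j,1}^x$ and $\chi_{j,3}^x$ be the indicators of the first
and third quarters of the blocks. Put
\[
R_j^x=16\,\chi^x_{j,3}\,A_j^x\,\chi^x_{j,1}.
\]
The partitions are nested, so (S) applies to the $A_j^x$. Multiplying the terms of
a random-sign sum by indicators cannot increase its norm, by Jensen's inequality
at each point. Thus \eqref{eq:avg} holds with $R_j^xh_j$ in place of
$\varphi_j*h_j$.

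Now take $x$ uniform on $[0,4t_{n+1})$. The probability that $t-s$ lies in the
first quarter of a block and $t$ in the third quarter of the same block is
$(t_j-|s-2t_j|)_+/(4t_j)$. On that event the kernel of $R_j^x$ equals $4/t_j$. So
the mean of $R_j^x$ is convolution with $\varphi_j$, and \eqref{eq:avg} follows by
convexity.

\paragraph{Step 4: The delayed responses.}
The functions $\varphi_j*\Delta_jg_a$ are martingale differences. Moreover $g_a$
is supported in $[T_0,T]$, so its norm over $\R$ equals its norm over that
interval. Using \eqref{eq:umd}, then \eqref{eq:avg}, then \eqref{eq:umd} again,
\begin{equation}\label{eq:fourth}
\Big\|\sum_j\varphi_j*\Delta_jg_a\Big\|\le
16\beta^2\Big\|\sum_j\eps_j\Delta_jg_a\Big\|\le16\beta^3\|g_a-E_0g_a\| .
\end{equation}
If $T_0=0$, the last norm is at most $2\Theta$. If $T_0>0$, then
\[
g_a-E_0g_a=(I-E_0)\big(f_a-L(\xi_1\one_{[0,T_0]})\big).
\]
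Here \eqref{eq:compare} applies to $\xi_1\one_{[0,T_0]}$ with $c=\eta^{-1/2}$, so
the norm is at most $2\Theta+2\eta^{-1/2}\|\zn\|$. Together with \eqref{eq:zn} and
\eqref{eq:second}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix $F_1,\dots,F_d$ and expand them in Walsh characters:
\[
F_j(\theta)=\sum_{S\subset\{1,\dots,d\}}x_{jS}\,\theta_S,\qquad
\theta_S=\prod_{k\in S}\theta_k .
\]
Call the pair $(j,S)$ \emph{slow} if $S\subset\{1,\dots,j\}$, and \emph{fast}
otherwise. Then $P_jF_j$ consists of the slow terms of $F_j$. Put
$R=\|\sum_j\eps_jF_j\|_{L^p(X)}$.

We encode the filtration by widely separated time scales, an idea familiar from
\citet{b83} and \citet{kl}. Let $K$ be large. All limits are as $K\to\infty$, and
implied constants do not depend on $K$. Put $T=1$ and
\[
\gamma_k=K^{3k+1}\ \ (0\le k\le d),\qquad
\gamma_S=\gamma_0+\sum_{k\in S}\gamma_k,\qquad
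\sigma_j^2=K^{3j+2},\qquad h=K^{-3d-3}.
\]
The drift is $a_j=\sigma_j\alpha_j$, where the $\alpha_j$ are independent uniform
signs. There are $d$ scalar controls $u_j$.

\paragraph{The auxiliary outputs.}
Define
\[
U_{jS}(t)=\int_0^te^{-\gamma_Ss}u_j(s)\,ds,\qquad
Y_{jS}(t)=\frac{\gamma_S}{\sigma_j}\int_0^te^{-\gamma_Ss}\,dZ_j(s),
\]
and $\rho_S(t)=(p\gamma_S)^{1/p}e^{-\gamma_S(1-t)}$. The cost includes the
following scalar outputs, each multiplied by a unit vector of $X$:
\begin{equation}\label{eq:aux}
\frac hK\,u_j,\qquad
K^{1/4}\rho_S\,(U_{jS}-Y_{jS})\ \text{ for slow pairs},\qquad
K^{-1/4}\rho_S\,U_{jS}\ \text{ for fast pairs}.
\end{equation}
These are outputs of a time-invariant system. The second is a constant multiple of
the solution of
$dq=(\gamma_Sq+u_j)\,dt-(\gamma_S/\sigma_j)\,dZ_j$, $q(0)=0$. The third arises in
the same way without the $dZ_j$ term. We record that
\begin{equation}\label{eq:rho}
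\int_0^{1/2}\rho_S^p\le e^{-pK/2},\qquad \frac12\le\int_{1/2}^1\rho_S^p\le1 .
\end{equation}
For a slow pair, $Y_{jS}(t)$ is $\alpha_j(1-e^{-\gamma_St})$ plus a centered
Gaussian variable of variance at most $\gamma_S/(2\sigma_j^2)\le1/K$. Therefore
\begin{equation}\label{eq:Y}
\|Y_{jS}(t)-\alpha_j\|_{L^p}=O(K^{-1/2})\qquad(t\ge1/2).
\end{equation}

\paragraph{The main output.}
On a separate probability space $\Omega'$, take the signs $\eps_j$ and independent
stationary Markov chains $\theta_0(t),\dots,\theta_d(t)$ on $\{-1,1\}$. The chain
$\theta_k$ flips at rate $\gamma_k/2$. These chains are reversible, so for
$0\le s\le t$,
\begin{equation}\label{eq:markov}
\E'\big[(\theta_0\theta_S)(t-s)\,\big|\,\theta_0(t),\dots,\theta_d(t)\big]
=e^{-\gamma_Ss}(\theta_0\theta_S)(t).
\end{equation}
Put $\psi_j(t)=\theta_0(t)F_j(\theta_1(t),\dots,\theta_d(t))$, and consider the
$L^p(\Omega';X)$-valued output
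\[
z_0=\sum_j\eps_j\,\psi_j*u_j .
\]

To realize it by a finite-dimensional system, approximate each $\eps_j\psi_j$ to
within $e^{-K}$ in $L^1([0,1];L^p(\Omega';X))$ by a polynomial in $t$ whose
coefficients are simple functions. Convolution with a polynomial is produced by a
chain of integrators. The coefficients are constant on the cells of one finite
partition of $\Omega'$, so the $p$-th power of the output norm is a finite sum of
$p$-th powers of $X$-norms. Together with \eqref{eq:aux}, this is an $X$-cost for a
system of the form \eqref{eq:sys}.

Every control considered below has $L^p$ norm at most a fixed power of $K$. By
Young's inequality, the approximation changes the norm of its output by $o(1)$. We
may therefore compute with $z_0$.

\paragraph{The oracle.}
Knowing $\alpha$, use $u_j=\alpha_jh^{-1}\one_{[0,h]}$. Then
\[
z_0(t)=\frac1h\int_0^{\min(h,t)}\sum_j\eps_j\alpha_j\psi_j(t-s)\,ds .
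\]
By stationarity and symmetry of the signs, the integrand has norm $R$. Hence
$\|z_0\|\le R$. Also $|U_{jS}|\le1$, and $U_{jS}(t)=\alpha_j+O(K^{-2})$ for
$t\ge h$. By \eqref{eq:rho} and \eqref{eq:Y}, all the outputs \eqref{eq:aux} have
norm $o(1)$. Thus
\[
J_o(a)^{1/p}\le R+o(1)\qquad\text{for every }\alpha .
\]

\paragraph{An agnostic strategy.}
We may assume $\Lambda_{p,d}(X)<\infty$. Fix $\Lambda>\Lambda_{p,d}(X)$, and take a
strategy with $J(u;a)\le\Lambda^pJ_o(a)$ for all $a$. With $\alpha$ random, its
total output has norm at most $\Lambda R+o(1)$. We claim that, uniformly for
$K^{-1/2}\le t\le1$,
\begin{equation}\label{eq:claim}
\E[\alpha_jU_{jS}(t)]=
\begin{cases}1+o(1)&\text{for slow pairs},\\ o(1)&\text{for fast pairs}.\end{cases}
\end{equation}
The first output in \eqref{eq:aux} gives $\|u_j\|_{L^p}=O(K^{3d+4})$. Consequently
\begin{equation}\label{eq:tail}
\|U_{jS}(1)-U_{jS}(t)\|_{L^p}=O(K^{3d+4}e^{-\gamma_St}).
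\end{equation}
Since $\gamma_S\ge K$, it suffices to prove \eqref{eq:claim} at $t=1$.

For a slow pair, restrict the second output in \eqref{eq:aux} to $[1/2,1]$. By
\eqref{eq:rho}, \eqref{eq:Y}, and \eqref{eq:tail}, we get
$\|U_{jS}(1)-\alpha_j\|_{L^p}=O(K^{-1/4})$, which proves the claim in this case.

For a fast pair, the third output similarly gives
$\|U_{jS}(1)\|_{L^p}=O(K^{1/4})$. Put $s_j=K^{-3j-3}$. Then $\gamma_Ss_j\ge K$, so
$\|U_{jS}(1)-U_{jS}(s_j)\|_{L^p}=o(1)$ by \eqref{eq:tail}. But little is known about
$\alpha_j$ at time $s_j$. Indeed,
\[
\E[\alpha_j\mid\mathcal Y_{s_j}]=\tanh(\sigma_jZ_j(s_j)),
\]
and this has norm $O(K^{-1/2})$ in $L^{p/(p-1)}$, because $\sigma_j^2s_j=1/K$. As
$U_{jS}(s_j)$ is $\mathcal Y_{s_j}$-measurable, H\"older's inequality gives
$\E[\alpha_jU_{jS}(s_j)]=O(K^{-1/4})$. This proves \eqref{eq:claim}.

Finally, fix $t\ge K^{-1/2}$. The control does not depend on the point of
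$\Omega'$, so replacing $\eps_j$ by $\eps_j\alpha_j$ leaves the norm of $z_0(t)$
unchanged. After this replacement, take the conditional expectation given $\eps$ and
$\theta_0(t),\dots,\theta_d(t)$. By \eqref{eq:markov} and Jensen's inequality,
\begin{align*}
\E\,\E'\|z_0(t)\|_X^p
&\ge\E'\Big\|\sum_j\eps_j\sum_S\E[\alpha_jU_{jS}(t)]\,x_{jS}\,\theta_S(t)\Big\|_X^p\\
&=\Big\|\sum_j\eps_jP_jF_j\Big\|_{L^p(X)}^p+o(1).
\end{align*}
Integrate in $t$ and let $K\to\infty$. We obtain
$\|\sum_j\eps_jP_jF_j\|_{L^p(X)}\le\Lambda R$, as required. \qed

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}
We first record two elementary examples, which are also used in
Appendix~\ref{app:all}.

\begin{lemma}\label{lem:examples}
$S_{p,d}(\ell^\infty_{4^d})\ge(d+1)/2$ and $S_{p,d}(\ell^1_{2^d})\ge c_p\sqrt d$.
\end{lemma}
\begin{proof}
For $\theta,\omega\in\{-1,1\}^d$, let $r(\theta,\omega)$ be the length of their
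longest common initial segment.

For the maximum norm, index the coordinates by pairs $(\omega,\tau)$ of sign
vectors, and put $F_j(\theta)(\omega,\tau)=\tau_j\one\{r(\theta,\omega)=j\}$. Then
$\|\sum_j\eps_jF_j(\theta)\|_\infty\le1$. At the coordinate $(\theta,\eps)$, the
vector $\sum_j\eps_jP_jF_j(\theta)$ has the value $(d-1)/2+1$.

For $\ell^1$, let every $F_j(\theta)$ be the unit vector indexed by $\theta$. By
Khintchine's inequality, $\|\sum_j\eps_jF_j\|_{L^p}\le C_p\sqrt d$. At a coordinate
$\omega$ with $r(\theta,\omega)=k\ge1$, the vector $\sum_j\eps_jP_jF_j(\theta)$
equals $\sum_{j\le k}\eps_j2^{j-d}$, whose mean absolute value is at least
$2^{k-d}$. There are $2^{d-k-1}$ such coordinates for $k<d$, and one for $k=d$. So
the mean $\ell^1$ norm is at least $(d+1)/2$.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it remains to show that a space
with a monotone norm and $\sup_dS_{p,d}(X)<\infty$ is UMD. This implication is a
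dyadic counterpart of a result of \citet{klw}. It rests on the maximal function
criterion of \citet{b84} and \citet{rdf}. We include a proof for completeness.

\paragraph{Step 1: Square functions.}
By Lemma~\ref{lem:examples}, $X$ does not contain the spaces $\ell^\infty_N$
uniformly. By the Maurey--Pisier theorem it has finite cotype. The
Khintchine--Maurey inequality then states that $\|\sum_j\eps_jx_j\|_{L^p(X)}$ and
$\|(\sum_j|x_j|^2)^{1/2}\|_X$ are comparable, with constants depending only on $p$
and $X$. Both theorems are in \citet[Chapter 7]{hnvw2}.

Let $X_N$ be the span of the first $N$ basis vectors, and let
$Y=L^p(\{-1,1\}^d;X_N)$. Adding a dummy coordinate to the cube allows the index
$j=0$ in \eqref{eq:stein}. So there is a constant $S$, independent of $d$ and $N$,
such that
\begin{equation}\label{eq:sq}
\Big\|\Big(\sum_{j=0}^d|P_jF_j|^2\Big)^{1/2}\Big\|_Y\le
S\Big\|\Big(\sum_{j=0}^d|F_j|^2\Big)^{1/2}\Big\|_Y .
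\end{equation}
The $P_j$ are self-adjoint, so by duality \eqref{eq:sq} also holds in $Y^*$.

\paragraph{Step 2: The maximal function.}
Define $Mf=\max_jP_j|f|$ coordinate by coordinate, and let $m\in[1,\infty)$ be the
norm of $M$ on $Y$. We show that $m\le(32S)^2$. The same proof applies in $Y^*$.

Given $f$, use Rubio de Francia's iteration $w=\sum_{k\ge0}(2m)^{-k}M^k|f|$. It
satisfies
\[
|f|\le w,\qquad\|w\|_Y\le2\|f\|_Y,\qquad Mw\le2mw .
\]
Work in one coordinate of $X_N$ in which $w$ is not identically zero. A \emph{cell}
of generation $j$ is a subset of the cube obtained by fixing the first $j$ signs.
Write $w_I$ for the mean of $w$ on a cell $I$. Select the whole cube, and also each
cell for which $\lfloor\log_2w_I\rfloor$ is larger than for all its ancestors.

Let $I$ be selected and $\lambda\ge w_I$. The set $I\cap\{Mw>\lambda\}$ is a
disjoint union of maximal subcells with mean above $\lambda$. Each has mean at most
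$2\lambda$. Therefore
\[
\int_{w_I}^\infty\Big(\int_{I\cap\{Mw>\lambda\}}w\Big)\frac{d\lambda}\lambda
\le2\int_IMw\le4m\int_Iw .
\]
The inner integral decreases in $\lambda$, so at $\lambda=e^{8m}w_I$ it is at most
$\frac12\int_Iw$. Hence the function
\[
w^I=w\,\one_{I\cap\{Mw\le e^{8m}w_I\}}
\]
has mean at least $w_I/2$ on $I$. Let $F_j$ be the sum of the $w^I$ over the
selected cells of generation $j$.

Each point lies in a selected cell with $Mw\le2w_I$ at that point. It follows that
$Mw\le4\max_jP_jF_j$. On the other hand, if $w^I\ne0$ at a point, then
$e^{-8m}Mw\le w_I\le Mw$ there. Nested selected cells have distinct values of
$\lfloor\log_2w_I\rfloor$, so this happens for at most $16m$ of them. Thus
$\sum_jF_j^2\le16m\,w^2$.

Carry out this construction in every coordinate and apply \eqref{eq:sq}:
\[
\|Mf\|_Y\le\|Mw\|_Y\le16S\sqrt m\,\|w\|_Y\le32S\sqrt m\,\|f\|_Y .
\]
So $m\le32S\sqrt m$, as claimed.

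\paragraph{Step 3: Martingale transforms.}
Let $\mathcal T$ change the signs of the martingale differences on the cube. For
scalar $f$, \citet{lacey} proves the pointwise bound
$|\mathcal Tf|\le C\sum_{I\in\mathcal S}|f|_I\one_I$. Here $C$ is absolute, and the
cells in $\mathcal S$ have pairwise disjoint subsets of at least half their
measure. It follows that $\E|g\,\mathcal Tf|\le2C\,\E[Mf\,Mg]$ for scalar $f,g$.
Summing over coordinates, we get for $f\in Y$ and $g\in Y^*$
\[
|\langle\mathcal Tf,g\rangle|\le2C\|Mf\|_Y\|Mg\|_{Y^*}
\le2C(32S)^4\|f\|_Y\|g\|_{Y^*}.
\]
This bound is independent of $d$ and $N$. It suffices to test \eqref{eq:umd} on
martingales on cubes \citep[Theorem 4.2.5]{hnvw1}, so $X$ is UMD. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
The lower bounds follow from Theorem~\ref{thm:lower} and
Lemma~\ref{lem:examples}. For the upper bound, recall that the sensor is exact,
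$q(0)=0$, and $T_0=0$. Put
\[
\nu=J_o(0)^{1/p},\qquad N(a)=\min_v\|z[a,v]\|,
\]
where $v$ runs over deterministic controls. Then $N$ is a seminorm. Regard the
oracle's control for the drift $a$ as a function of $W$. Its mean competes in the
definition of $N(a)$, and its odd part under $W\mapsto-W$ competes in the
definition of $\nu$. Together with superposition, this gives
\begin{equation}\label{eq:split}
\max(\nu,N(a))\le J_o(a)^{1/p}\le\nu+N(a).
\end{equation}

\paragraph{The case $d=1$.}
Let $a$ have a finitely supported prior, not concentrated at zero, and put
$\tau=\|a\|_{L^p}^{-2}$. By Lemma~\ref{lem:minimax} and \eqref{eq:split}, it
suffices to find a strategy whose output has norm at most
$C_p(\nu+N(1)\tau^{-1/2})$.

Let $\hat a(t)=\E[a\mid\mathcal Y_t]$, and define
\[
dB_1=\one_{\{t<\tau\}}\big(dZ-\hat a\,dt\big),\qquad
dB_2=\one_{\{t\ge\tau\}}\big(dZ-t^{-1}Z\,dt\big).
\]
The innovations process $B_1$ is a Brownian motion on $[0,\tau]$. After $\tau$ we
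have $dB_2=t\,d(W/t)$. The process $W(t)/t$ has independent increments of variance
$1/s-1/t$, so $B_2$ has Brownian increments there; this is the representation of
\citet{jy}. Put $s_k=\tau k^2$ for $k\ge1$. Let $\bar a=0$ before $\tau$, and
$\bar a=Z(s_k)/s_k$ on $[s_k,s_{k+1})$. Then
\[
dZ=dB_1+dB_2+\bar a\,dt+r\,dt,
\]
where $r=\hat a$ before $\tau$, and $r=W(t)/t-W(s_k)/s_k$ on $[s_k,s_{k+1})$. We
answer each term with its own causal control and add the four controls.

Let $u_*$ and $z_*$ be the oracle's control and output for zero drift. Take the
conditional expectation of $u_*$ given the increments of $W$ before $\tau$, and
evaluate it at $B_1$. This answers $dB_1$ with an output of norm at most $\nu$, by
Jensen's inequality. Conditioning on the increments after $\tau$ does the same for
$dB_2$.

Answer each jump of $\bar a$ by a delayed multiple of the control that attains
$N(1)$. A delay does not increase the norm on $[0,T]$. So the resulting output has
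norm at most
\[
N(1)\Big(\|a\|_{L^p}+C_p\tau^{-1/2}
+C_p\sum_{k\ge1}(s_k^{-1}-s_{k+1}^{-1})^{1/2}\Big)\le C_p'N(1)\tau^{-1/2}.
\]

For a deterministic signal $w$, put $\kappa w=\E[u_*\int w\,dW]$. This defines a
causal linear operator, and $z[w,\kappa w]=\E[z_*\int w\,dW]$. By H\"older's
inequality, $\|z[w,\kappa w]\|\le C_p\nu\|w\|_{L^2}$. We answer $r$ by applying
$\kappa$ to each of its paths. It remains to bound $\|r\|_{L^2}$ in $L^p$. Before
$\tau$, Doob's inequality gives the bound
$\sqrt\tau\,\|\sup_t|\hat a(t)|\|_{L^p}\le p/(p-1)$. After $\tau$, the process $r$
is Gaussian, and
\[
\E\int_\tau^\infty r^2\,dt\le\sum_{k\ge1}(s_{k+1}-s_k)(s_k^{-1}-s_{k+1}^{-1})
=\sum_{k\ge1}\frac{(2k+1)^2}{k^2(k+1)^2}<\infty .
\]
Moments of Gaussian norms are comparable, so the last output has norm at most
$C_p\nu$. This proves $\Lambda_{p,1}(X)\le C_p$.

\paragraph{General $d$.}
By John's theorem there is a Euclidean seminorm $|\cdot|_*$ with
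$N\le|\cdot|_*\le\sqrt d\,N$. Choose an orthonormal basis $e_1,\dots,e_d$ of $\R^d$
that diagonalizes it. In this basis,
\[
\sum_i|a_i|N(e_i)\le\sum_i|a_i|\,|e_i|_*\le\sqrt d\,|a|_*\le d\,N(a).
\]
Consider the system driven by $e_iZ_i$ alone. Conditioning $u_*$ on $W_i$ shows
that its oracle has an output of norm at most $\nu+|a_i|N(e_i)$. By the case $d=1$,
it has an agnostic strategy whose output has norm at most
$C_p(\nu+|a_i|N(e_i))$ for every $a_i$. The sum $u$ of these $d$ strategies
satisfies
\[
J(u;a)^{1/p}\le C_pd\,(\nu+N(a))\le2C_pd\,J_o(a)^{1/p}
\]
by \eqref{eq:split}. \qed

\end{document}
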